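# Information Freshness in Multi-AP WLANs with Mobile Users: The Competitive Ratio of Frames, and a Constant Ratio with Pausing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinating access points (APs) can reduce the Age of Information (AoI) in a wireless local area network, but existing guarantees for interference-dependent transmission times assume that these times never change. We let them follow an arbitrary trace, fixed in advance and revealed over time, and compare causal policies with the best schedule in hindsight.

We first consider frames whose lengths depend on the scheduled set, are known when they start, and cannot be interrupted. The optimal randomized competitive ratio is $\Theta(\min\{N,D,\log(2\omega D)\})$. Here $N$ bounds the number of nodes, $D$ is the maximum frame length, and $\omega\ge N$ bounds the ratio of the total weight to the smallest weight.

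We then let transmissions pause and complete asynchronously. A Max-Weight policy that sees only the current rates is then 15-competitive for every network and every trace. As slots become short relative to transmission times, its guarantee improves to an explicit constant of about 5.34. In this limit the constant is optimal within a class of streaming policies, and no causal policy achieves 4.26. Both upper bounds assume that a Max-Weight optimization over transmission sets can be solved in each slot.

## I. Introduction

Robots, vehicles and headsets send status updates while moving through buildings served by many WiFi access points (APs). The time needed to send an update depends on which other nodes transmit, and it changes whenever a node moves or a path is blocked. A central controller must keep the Age of Information (AoI) low without knowing how these times will evolve.

Rajagopalan, Ni and Tripathi [1] formulated this problem for a static network. They regard asynchronous completions as intractable, and therefore group transmissions into frames whose length depends on the chosen set. For this model they give randomized and Max-Weight policies with instance-dependent guarantees. They note that their randomized policy is fragile under mobility, and leave mobile users open.

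This paper studies **multi-AP AoI minimization under arbitrary mobility**. We find that mobility reverses the roles of the two models. With frames, every causal policy loses an unbounded factor, which we determine up to a constant. With asynchronous transmissions that may be paused, the loss is a small universal constant.

**Related Work:** Constant-factor guarantees for stationary channels are known for one AP [2] and for binary interference [3]. Zhao, Tripathi and Kadota [4] obtain such guarantees for multi-slot updates that can be paused, again at one AP with stationary channels.

Adversarial channels and mobility were introduced in [5], [6]. There, updates take one slot, the current channel is hidden, and the competitive ratios grow polynomially in $N$. With observed channels, [7] gives constant ratios for two and three users at one AP. A single device with adversarial update costs is treated in [8]. None of these works covers changing, action-dependent transmission times.

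Several of our tools come from other areas. Exponential prices are from online admission control [9]. Our hard frame instances adapt ideas from online interval selection [10], [11] and online search [12]. Random acceptance of overlapping requests is a form of contention resolution [13]. The factorization in Section V is the Wiener–Hopf factorization of random walk theory [14].

Our **key contributions** are as follows.

- **Fundamental Limits:** Every causal policy with uninterruptible frames has competitive ratio $\Omega(\Lambda)$, where $\Lambda=\min\{N,D,\log_2(2\omega D)\}$. This holds even if it randomizes and knows each frame's length before starting it (Theorem 1).
- **An Order-Optimal Frame Policy:** A randomized policy attains $O(\Lambda)$, using $D$ Max-Weight optimizations per slot (Theorem 2).
- **A Constant Ratio with Pausing:** If transmissions can be paused, one exact Max-Weight optimization per slot gives ratio 15, and about 5.34 for short slots. The benchmark includes all frame schedules (Theorem 3).
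- **Near-Optimality of the Constant:** With pausing, no causal policy achieves 4.26. For short slots, our constant is exactly optimal among the streaming policies defined in Section V (Theorem 4).

Section II presents the model and Section III proves the lower bound for frames. Sections IV and V develop the two policies. Longer proofs are in the appendices.

## II. System Model

There are $N$ nodes, each associated with one AP. The family $\mathcal I$ consists of the node sets with at most one node per AP. Node $i$ has weight $w_i>0$, and $W=\sum_i w_i$. Let $\omega$ be an upper bound on $W/w_{\min}$, so that equal weights correspond to $\omega=N$. Slot $t=0,1,\dots$ is the interval $[t,t+1)$.

### A. Transmission Times

If $S\in\mathcal I$ is active in slot $t$, node $i\in S$ sends a fraction
$$r_i(S,t)=1/\tau_i(S,t)\in[0,\delta]$$
of an update. Here $\tau_i(S,t)$ is its current transmission time, and $\delta\le1$ is known. We allow $\tau_i(S,t)=\infty$, and set $r_i(S,t)=0$ for $i\notin S$.

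The function $r$ is called the *trace*. It is arbitrary, except that it does not depend on the controller's random choices. The model of [1], including its SINR example, is the case in which $r$ does not depend on $t$.

We consider two ways of operating the network.

**Frames.** Let $\Delta_t(S)$ be the smallest $\ell\le D$ such that
$$r_i(S,u)\ge 1/\ell\quad\text{for all } i\in S,\ t\le u<t+\ell,$$
and let $\Delta_t(S)=\infty$ if there is none. For a static trace with integer transmission times at most $D$, this is the frame length $\max_{i\in S}\tau_i(S)$ of [1].

In every slot $t$, the controller observes $r(\cdot,t)$ and $\Delta_t(\cdot)$. If no frame is in progress, it may idle or start a frame $S$ of finite length. The nodes in $S$ sample at time $t$ and deliver at time $t+\Delta_t(S)$. A frame cannot be interrupted.

**Pausing.** The controller observes only $r(\cdot,t)$ and chooses a new set $S(t)$ in every slot. Each node holds one update, which it may replace by a fresh sample at the start of any slot. Progress is retained while the node is inactive. An update is delivered at the end of the slot in which its total progress reaches 1.

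### B. Age of Information

The age $A_i(t)$ is $t$ minus the sampling time of the freshest update delivered by time $t$, with $A_i(0)=0$. Equivalently,
$$A_i(t)=\#\{s\in\{1,\dots,t\}:\text{no update of $i$ sampled at a time}\ge s\text{ is delivered by }t\}.\tag{1}$$

### C. Optimization Problem

For a horizon $T$, let
$$C_i=\sum_{t=1}^TA_i(t),\qquad C=\sum_iw_iC_i .$$
The weighted average AoI is $C/(NT)$. Let $C_F^*$ and $C_P^*$ be the minimum costs with frames and with pausing when the whole trace is known. Every frame schedule can be run in the pausing model, so $C_P^*\le C_F^*$.

A causal policy is **$\rho$-competitive** if, for every trace and every $T$, its expected cost is at most $\rho$ times the optimum of its model.

For lower bounds we use Yao's principle [15]. It suffices to give a random trace on which every causal policy has $\mathbb E[C]\ge\rho\,\mathbb E[C^*]$. Our constructions allow arbitrarily large $T$, so an additive constant in the definition would not affect them.

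## III. Lower Bound

We begin with a bound that holds for every schedule in both models.

**Lemma 1.** *Fix a schedule and a node $i$. For each update delivered by time $T$, choose one slot between its sampling and its delivery. List these slots together with 0 as $0=\sigma_0<\dots<\sigma_m$. Put $\sigma_{m+1}=T$ and $h_l=\sigma_{l+1}-\sigma_l$. Then*
$$C_i\ge\frac12\sum_lh_l^2\ge\frac{T^2}{2(m+1)}.\tag{2}$$
*Moreover, if $c\ge0$ and $b(t+1)\le b(t)+c$ for all $t$, then*
$$\sum_{t=1}^Tb(t)\le\sum_lh_l\,b(\sigma_l)+c\,C_i.\tag{3}$$

*Proof.* Let $\sigma_l<t\le\sigma_{l+1}$. Every update delivered by time $t$ has its chosen slot before $t$, and so was sampled by time $\sigma_l$. Hence $A_i(t)\ge t-\sigma_l$ and $b(t)\le b(\sigma_l)+cA_i(t)$. Sum over $t$. The last inequality in (2) is Cauchy–Schwarz. ∎

**Theorem 1.** *Let $N,D\ge1$, let $\omega\ge N$, and put $\Lambda=\min\{N,D,\log_2(2\omega D)\}$. There is a network with at most $N$ nodes and $W/w_{\min}\le\omega$ on which no causal frame policy has competitive ratio below $\Lambda/43$. If $\omega=N$, the weights can be equal.*

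*Proof.* We use two random traces. Each has $R$ independent rounds of $G$ slots, so $T=RG$.

The nodes are divided into groups. A *window* of length $\ell$ for a group is a run of $\ell$ slots in which every subset of that group, if active alone, has rate $1/\ell$. All other rates are zero. A frame is then available only at the first slot of a window, and it lasts for the whole window.

If a schedule serves a node independently in each round with probability at least $q$, its expected age is always at most $G(1+1/q)\le 2G/q$.

*First trace.* There are $m$ groups, and group $j$ has total weight $2^{m-j}$. It is either a single node or $2^{m-j}$ unit-weight nodes at distinct APs. Let $G=2m$. In each round, draw $J\in\{1,\dots,m\}$ with $\Pr(J\ge j)=2^{1-j}$. For each $j\le J$, group $j$ has a window of length $m$ starting in the round's $j$th slot.

The offline schedule uses window $J$. It serves group $j$ with probability at least $2^{-j}$, so
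$$\mathbb E[C_F^*]\le 2^{m+1}mGT.$$

For a causal policy, let $x_j$ be the probability of using window $j$ given $J\ge j$, averaged over rounds. By causality, this probability is the same given $J=m$. All windows of a round overlap, so $\sum_jx_j\le1$.

A node of group $j$ has at most $R\,2^{1-j}x_j$ expected deliveries. For $R\ge2^m$, inequality (2), Jensen's inequality and Cauchy–Schwarz give
$$\mathbb E[C]\ge2^{m-2}GT\sum_{j=1}^m\frac1{x_j+2^{j-1}/R}\ge2^{m-3}m^2GT.$$
The ratio is at least $m/16$. We may take $m=m_1:=\min\{N,D,\lfloor\log_2\omega\rfloor\}$.

*Second trace.* There are $m$ unit-weight nodes, each forming its own group, and $G=2^{m+1}$. In each round, node $j$ has a window of length $\ell_j=2^{m+1-j}$ starting at $t_j$, where $t_1$ is the round's first slot. For $j<m$, a fair coin makes window $j$ either *safe*, with $t_{j+1}=t_j+\ell_j$, or *unsafe*, with $t_{j+1}=t_j+1$. Window $m$ is safe.

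The safe windows are disjoint. Using all of them gives $\mathbb E[C_F^*]\le4mGT$.

An unsafe window $j$ contains the starting slots of all later windows of its round, because $1+\sum_{j<i<m}\ell_i<\ell_j$. Its coin is unknown at time $t_j$. Each frame of a causal policy is therefore its last in the round with conditional probability at least $1/2$. So there are at most $2R$ expected deliveries in total. For $R\ge m$, (2) and convexity give
$$\mathbb E[C]\ge\frac{m^2T^2}{2(2R+m)}\ge\frac{m^2GT}{6}.$$
The ratio is at least $m/24$. We may take $m=m_2:=\min\{N,\lfloor\log_2D\rfloor\}$.

Finally, $\Lambda\le m_1+m_2+3\le43\max\{1,m_1/16,m_2/24\}$. ∎

A policy that never idles can lose much more. Give each node its own AP. In even slots, let singletons have rate $1/2$ and larger sets have rate zero. In odd slots, let every set have rate 1. A policy that never idles starts all its frames in even slots and has average age $\Omega(N)$. Using the odd slots instead keeps every age at most 2.

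Thus rerunning an always-transmitting rule with the current frame lengths loses a factor $\Omega(N)$ even for $D=2$.

## IV. Randomized Frame Policy

Our policy separates planning from transmission. A deterministic planner issues *tickets*, each of which proposes a frame. Tickets may overlap, but prices keep the overlap small. Each ticket is then attempted with a small probability, so the channel is usually free when an opportunity arrives.

Set
$$M=\min\{N,\ D,\ \lfloor10+\log_2(\omega^2D^3)\rfloor\}\le10\Lambda,\qquad\varepsilon=\frac1{2M}.$$
The planner keeps a virtual age $a_i(t)$ for each node and a price $\beta_u$ for each slot, all initially zero. Write $\bar a(t)=\sum_iw_ia_i(t)/W$.

**Algorithm 1 (run in every slot $t$).**

1. Call node $i$ *eligible* if $a_i(t)\ge\bar a(t)/16$ and it holds no earlier ticket covering slot $t$. Let
$$v_t(S)=\sum_{i\in S,\ i\text{ eligible}}w_ia_i(t)^2 .$$
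2. Call $S$ *profitable* if $\Delta=\Delta_t(S)$ is finite and
$$v_t(S)>W\Big(\frac{32\Delta}{\varepsilon}\Big)^2+\sum_{u=t}^{t+\Delta-1}\beta_u.\tag{4}$$
3. If some set is profitable, choose one of largest value $v$, with length $\Delta$, and do the following.
   - Issue a ticket covering slots $t,\dots,t+\Delta-1$. Its *holders* are the eligible members of the set.
   - Replace $\beta_u$ by $2\beta_u+v/\Delta$ in each covered slot, and then add $v$ to $\beta_t$.
   - Independently with probability $\varepsilon$, *fire* the ticket. If it fires and no frame is in progress, start its frame.
4. Set $a_i(t+1)=(1-\varepsilon)a_i(t)+1$ for the holders of the new ticket, and $a_i(t+1)=a_i(t)+1$ for all other nodes.

The tickets do not depend on which of them fire. The right side of (4) increases with $\Delta$, so Step 3 only requires maximizing $v_t(S)$ subject to $\Delta_t(S)\le\ell$, for $\ell=1,\dots,D$.

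**Lemma 2.** *Every slot is covered by at most $M$ tickets.*

*Proof.* Suppose that $n\ge2$ tickets cover slot $u$, with issue times $t_1<\dots<t_n$ and values $v_1,\dots,v_n$. Clearly $n\le D$. Their holder sets are nonempty and disjoint, so $n\le N$.

Eligibility gives $v_1\ge w_{\min}\bar a(t_1)^2/256$. No ticket is issued in slot 0, so $\bar a(t_1)\ge1$. Hence $\bar a(t_n)\le\bar a(t_1)+D-1\le D\bar a(t_1)$, and
$$v_n\le\frac{(W\bar a(t_n))^2}{w_{\min}}\le256\,\omega^2D^2v_1 .$$
Just before the last ticket is issued, $v_n>\beta_u\ge2^{n-2}v_1/D$. Therefore $n<10+\log_2(\omega^2D^3)$. ∎

Define the virtual costs $F_i=\sum_{t=1}^Ta_i(t)$ and $F=\sum_iw_iF_i$. The next two lemmas compare $F$ with the optimal cost and with the actual cost.

**Lemma 3.** *On every trace, $F\le400M\,C_F^*$.*

*Proof.* See Appendix A. ∎

**Lemma 4.** *On every trace, Algorithm 1 has $\mathbb E[C]\le89F$.*

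*Proof.* See Appendix B. ∎

**Theorem 2.** *Algorithm 1 is $O(\Lambda)$-competitive, with an absolute implied constant. Consequently, for all $N,D\ge1$ and $\omega\ge N$, the optimal competitive ratio of randomized frame policies, in the worst case over the networks of Theorem 1, is*
$$\Theta\big(\min\{N,\ D,\ \log(2\omega D)\}\big).$$

*Proof.* Combine Lemmas 3 and 4, the bound $M\le10\Lambda$, and Theorem 1. ∎

For equal weights and $\log N\le D\le N^{O(1)}$, the ratio is $\Theta(\log N)$. We have not optimized the constants. The upper bound uses only that $\Delta_t(S)\in\{1,\dots,D,\infty\}$, so it also applies to other definitions of the frame length.

## V. Max-Weight Policy with Pausing

Pausing removes the commitment exploited in Theorem 1. It creates a different difficulty: partial progress does not reduce the age, and an update becomes stale while it is paused. We first express the age through accumulated service, and then construct matching weights.

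### A. Streaming Policies

Define the normalized service
$$x_i(t)=\frac{r_i(S(t),t)}{1+\delta}\le\delta':=\frac{\delta}{1+\delta},\qquad X_i(t)=\sum_{u<t}x_i(u).$$
Node $i$ draws an offset $\varphi_i$ uniformly from $[0,1)$. For $j\ge0$, its $j$th *block* consists of the slots $t$ with $X_i(t)\in[\varphi_i+j,\varphi_i+j+1)$. It samples at the first slot of each block. When it is active and has no unfinished update, it sends padding.

A **streaming policy** uses this sampling rule and chooses its sets independently of the offsets.

We use two kernels on $[0,\infty)$:
$$k_1(u)=\mathbf 1\{u<1\},\qquad k_2(u)=\min\{1,(2-u)^+\}.$$

**Lemma 5.** *For a streaming policy, given the trace and the chosen sets,*
$$\sum_{s=1}^tk_2\big(X_i(t)-X_i(s)+2\delta\big)\le\mathbb E[A_i(t)]\le\sum_{s=1}^tk_2\big(X_i(t)-X_i(s)\big).$$

*Proof.* A completed block carries normalized service at least $1-\delta'=1/(1+\delta)$, which delivers its update.

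Put $u=X_i(t)-X_i(s)$. If a boundary $\varphi_i+j$ lies in $(X_i(s),X_i(t)-1]$, then $s$ is not counted in (1). The probability that no boundary lies there is $k_2(u)$.

Conversely, an update sampled at or after $s$ and delivered by $t$ has its boundary in $(X_i(s)-\delta',X_i(t)-1+\delta']$. The probability that no boundary lies there is at least $k_2(u+2\delta)$. ∎

### B. Weights and Performance

For $k\in\{k_1,k_2\}$, let $k^{*n}$ denote the $n$-fold convolution of $k(|\cdot|)$ on $\mathbb R$. Let $\mu=2\int_0^\infty k$, so $\mu=2$ for $k_1$ and $\mu=3$ for $k_2$.

**Lemma 6.** *For $0<\theta<1/\mu$, there is a nonincreasing function $\kappa\ge0$, vanishing on $[2,\infty)$, such that*
$$\kappa(u)=\theta k(u)+\int_0^\infty\kappa(v)\kappa(v+u)\,dv\qquad(u\ge0).\tag{5}$$
*It satisfies $\int\kappa=1-\sqrt{1-\mu\theta}$ and*
$$\kappa_0:=\kappa(0)=\sum_{n\ge1}\frac{\theta^nk^{*n}(0)}n\le\frac{\theta}{\sqrt{1-\mu\theta}}.$$
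*The map $\theta\mapsto\kappa$ is pointwise nondecreasing and continuous in the supremum norm.*

*Proof.* See Appendix C. ∎

Define
$$\rho(k)=\inf_{0<\theta<1/\mu}\frac1\theta\Big(1+\sum_{n\ge1}\frac{\theta^nk^{*n}(0)}n\Big).\tag{6}$$
Numerical evaluation gives $\rho(k_1)\approx4.266$, near $\theta=0.42$, and $\rho(k_2)\approx5.338$, near $\theta=0.30$.

Take $\kappa$ for the kernel $k_2$. Our policy is the streaming policy
$$B_i(t)=\sum_{s=1}^t\kappa\big(X_i(t)-X_i(s)\big),\qquad S(t)\in\arg\max_{S\in\mathcal I}\sum_{i\in S}\frac{w_iB_i(t)^2}{\tau_i(S,t)}.\tag{7}$$
The index $B_i(t)$ is a weighted count of the slots that node $i$ needed to receive its last two units of service. The objective in (7) is nonnegative. We call the step *$\alpha$-approximate* if it attains at least $1/\alpha$ of the maximum.

**Theorem 3.** *Let $0<\theta<1/3$ and $c=1+\delta'\kappa_0$. With $\alpha$-approximate steps, policy (7) satisfies*
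$$\mathbb E[C]\le\frac{\alpha(1+\delta)c^2+c\kappa_0}{\theta}\,C_P^*$$
*for every network, trace and horizon. For $\theta=1/4$, the factor is at most $12.5\alpha+2.5$. For $\alpha=1$ and the best $\theta$, it tends to $\rho(k_2)$ as $\delta\to0$.*

*Proof.* Let $P_i=\sum_{t<T}x_i(t)B_i(t)^2$ and $P=\sum_iw_iP_i$.

Expand the square in $P_i$. Fix $s\le s'$ and put $u=X_i(s')-X_i(s)$. The contribution of this pair, summed over $t\ge s'$, is a left Riemann sum of the nonincreasing function $v\mapsto\kappa(v)\kappa(v+u)$, with mesh at most $\delta'$. It is therefore at most
$$\int_0^\infty\kappa(v)\kappa(v+u)\,dv+\delta'\kappa_0\kappa(u)=c\,\kappa(u)-\theta k_2(u),$$
by (5). Each pair appears at most twice in the expansion. Summing over $1\le s\le s'\le T$ and applying Lemma 5 gives
$$\theta\,\mathbb E[C_i]+\tfrac12P_i\le c\sum_{t=1}^TB_i(t).\tag{8}$$

Now take an optimal offline schedule, with sets $S^*(t)$ and node costs $C_i^*$. For each update it delivers, choose a slot of smallest $B_i$ among those in which the update makes progress. Each such update has total progress at least 1, and $B_i(0)=0$. With the notation of Lemma 1 for each node,
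$$\sum_iw_i\sum_lB_i(\sigma_l)^2\le\sum_{t<T}\sum_iw_ir_i(S^*(t),t)B_i(t)^2\le\alpha'P,\tag{9}$$
where $\alpha'=\alpha(1+\delta)$. The second inequality is the Max-Weight property.

Since $B_i(t+1)\le B_i(t)+\kappa_0$, inequalities (3) and (2) give
$$c\sum_{t=1}^TB_i(t)\le\sum_lc\,h_lB_i(\sigma_l)+c\kappa_0C_i^*\le\frac1{2\alpha'}\sum_lB_i(\sigma_l)^2+(\alpha'c^2+c\kappa_0)C_i^*.$$
Multiply by $w_i$, sum over $i$, and apply (8) and (9). The terms $P/2$ cancel, which proves the bound.

For $\theta=1/4$, Lemma 6 gives $\kappa_0\le1/2$, so $c\le5/4$. The limit as $\delta\to0$ follows from (6). ∎

Since $C_P^*\le C_F^*$, this policy with exact steps is within a factor 15 of the best frame schedule on every trace. This includes the traces of Theorem 1, on which causal frame policies lose $\Omega(\Lambda)$ despite having more information.

### C. Tightness

**Theorem 4.** *Consider the pausing model with equal weights.*

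1. *For every $\rho<\rho(k_1)$ and every $\delta>0$, there is a network on which no causal policy is $\rho$-competitive.*
2. *For every $\rho<\rho(k_2)$ and all sufficiently small $\delta$, there is a network on which no causal streaming policy is $\rho$-competitive.*

*Proof.* See Appendix D. ∎

As $\delta\to0$, the optimal ratio of streaming policies therefore tends to exactly $\rho(k_2)$. The optimal ratio of all causal policies lies between $\rho(k_1)$ and $\rho(k_2)$ in this limit.

## VI. Conclusion

We determined, up to a constant factor, the competitive ratio of AoI scheduling with uninterruptible, action-dependent frames under arbitrary mobility. We also showed that pausing replaces this growing ratio by a universal constant, against a stronger benchmark.

Our lower bounds are worst-case statements over traces, and slow geometric motion may allow better ratios. Our upper bounds use a Max-Weight step, whose complexity depends on the interference model. The exact constant for unrestricted pausing policies remains open. So do the intermediate models with abortable frames, or with asynchronous transmissions that cannot be paused.

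## Appendix A: Proof of Lemma 3

Consider the tickets $e$ issued before time $T$, with issue times $t_e$, lengths $\Delta_e$ and values $v_e$. Let $V=\sum_ev_e$. Define
$$q_i(t)=a_i(t)^2-(a_i(t+1)-1)^2\ge0 .$$
Telescoping gives
$$\sum_{t<T}q_i(t)\le2F_i.\tag{10}$$
A holder of a new ticket has $q_i(t)\ge\varepsilon a_i(t)^2$. By (4), each ticket increases $\sum_u\beta_u$ by at most $3v_e$. Hence, with the prices at time $T$,
$$V\le\frac{2F}{\varepsilon},\qquad\sum_u\beta_u\le3V,\qquad W\Delta_e^2\le\Big(\frac{\varepsilon}{32}\Big)^2v_e.\tag{11}$$

Take an optimal frame schedule, with cost $C^*=C_F^*$, and delete any frame that ends after $T$. During a frame $f$, the successive ages of every node are at least $1,\dots,\Delta_f$. Thus
$$W\sum_f\Delta_f^2\le2C^*.\tag{12}$$

Apply Lemma 1 to each node, choosing the starting slots of its frames. The quantities $\sigma_l$ and $h_l$ depend on $i$. Since $a_i(0)=0$,
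$$F\le C^*+\sum_iw_i\sum_{l\ge1}h_la_i(\sigma_l),\qquad\sum_iw_i\sum_lh_l^2\le2C^*.\tag{13}$$
We split the terms of the first double sum into three cases.

**Case 1: node $i$ is eligible in slot $\sigma_l$.** Every optimal frame $f$, with set $S$ and start $\sigma$, satisfies
$$v_\sigma(S)\le W(32\Delta_f/\varepsilon)^2+\sum_{u\in f}\beta_u .$$
Indeed, either $S$ was not profitable, or Step 3 added at least $v_\sigma(S)$ to $\beta_\sigma$. Prices never decrease.

The optimal frames are disjoint. By (11) and (12), the sum of $w_ia_i(\sigma_l)^2$ over this case is at most $2048C^*/\varepsilon^2+3V$. Using $ha\le\varepsilon a^2/48+12h^2/\varepsilon$, this case contributes at most
$$F/8+67C^*/\varepsilon .$$

**Case 2: node $i$ holds an earlier ticket $e$ covering $\sigma_l$.** Then $a_i(\sigma_l)\le b_{ie}:=a_i(t_e)+\Delta_e$. By (11), the holders of $e$ satisfy $\sum_iw_ib_{ie}^2\le4v_e$.

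For fixed $i$ and $e$, the gaps $h_l$ in this case sum to at most $\Delta_e+h_{ie}$, where $h_{ie}$ is the last of them (zero if there is none). Tickets held by one node are disjoint, so different tickets give different last gaps.

Cauchy–Schwarz and (11) give
$$\sum_{e,i}w_ib_{ie}\Delta_e\le\sum_e\sqrt{4v_e\cdot W\Delta_e^2}\le\frac{\varepsilon V}{16}\le\frac F8 .$$
Using $bh\le\varepsilon b^2/64+16h^2/\varepsilon$,
$$\sum_{e,i}w_ib_{ie}h_{ie}\le\frac F8+\frac{32C^*}{\varepsilon}.$$
This case contributes at most $F/4+32C^*/\varepsilon$.

**Case 3: $a_i(\sigma_l)<\bar a(\sigma_l)/16$.** Keep the partition of node $i$, and let $j$ be any node. Put
$$d_l=\Big(a_j(\sigma_l)-\min_{\sigma_l<t\le\sigma_{l+1}}a_j(t)\Big)^+ .$$
We have $(y-z)^2\le y^2-z^2$ for $y\ge z\ge0$, and $a_j(t)^2-a_j(t+1)^2\le q_j(t)$. Therefore
$$d_l^2\le\sum_{\sigma_l\le t<\sigma_{l+1}}q_j(t),$$
and (10) gives $\sum_ld_l^2\le2F_j$. It follows that
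$$\sum_lh_la_j(\sigma_l)\le F_j+\sum_lh_ld_l\le2F_j+C_i^*.$$
Averaging over $j$ with weights $w_j/W$ gives $\sum_lh_l\bar a(\sigma_l)\le2F/W+C_i^*$. This case contributes at most $F/8+C^*/16$.

Substituting the three bounds into (13) yields
$$F\le\frac F2+\Big(\frac{99}{\varepsilon}+\frac{17}{16}\Big)C^*.$$
Since $\varepsilon\le1/2$, we obtain $F\le200C^*/\varepsilon=400MC^*$. ∎

## Appendix B: Proof of Lemma 4

One frame can block many tickets of a node, so its failures are correlated. We handle this by dividing time into trials that begin when the channel is free.

Fix a node $i$. The first trial starts at time 0. For a trial starting at $s$, let $t$ be the issue slot of the $M$th ticket held by $i$ that is issued at or after $s$. The trial ends when the frame occupying slot $t$ ends, or at time $t+1$ if there is no such frame. The next trial starts at that moment.

Trials are truncated at $T$. If fewer than $M$ such tickets are issued before $T$, the trial lasts until $T$. Otherwise we call it *full*.

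**Trial lengths.** Let $g=t+1-s$ for a full trial, and $g=T-s$ otherwise. In the first $g$ slots of the trial, $a_i$ is discounted at most $M$ times. Hence
$$a_i(s+y)\ge(1-\varepsilon)^My\ge y/2\qquad(1\le y\le g).$$
Summing over the trials $n$ gives $\sum_ng_n^2\le4F_i$.

The length $L_n$ of trial $n$ exceeds $g_n$ by at most the length of one fired ticket, and these tickets are distinct for distinct trials. Therefore
$$\mathbb E\sum_nL_n^2\le8F_i+2\varepsilon\sum_e\Delta_e^2.\tag{14}$$

**Success probability.** A full trial *succeeds* if one of its $M$ tickets starts a frame. Condition on the history before the trial. At least one of these tickets fires with probability $1-(1-\varepsilon)^M\ge1-e^{-1/2}$.

Condition further on the first one that fires. It can be blocked only by an earlier ticket that was issued during this trial and covers its issue slot. By Lemma 2 there are fewer than $M$ such tickets, and each has conditional firing probability at most $\varepsilon$. The trial thus succeeds with probability at least $(1-e^{-1/2})/2>0.19$.

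**Ages.** Let $Z_n$ be the age of node $i$ at the start of trial $n$. Set $Z_n=L_n=0$ if there is no such trial. Then $Z_1=0$ and
$$Z_{n+1}\le L_n+Z_n\mathbf 1\{\text{trial $n$ is full and fails}\}.$$
Write $\|Z\|^2=\mathbb E\sum_nZ_n^2$, which is finite. Since $Z_n$ is known when trial $n$ starts, the triangle inequality gives $\|Z\|\le\|L\|+0.9\|Z\|$. So $\|Z\|\le10\|L\|$, and
$$\mathbb E[C_i]\le\mathbb E\sum_nL_n(Z_n+L_n)\le11\|L\|^2 .$$
By (14) and (11),
$$\mathbb E[C]\le88F+22\varepsilon W\sum_e\Delta_e^2\le89F.\qquad∎$$

## Appendix C: Proof of Lemma 6

This is the classical factorization [14]. We include its short derivation.

Let $f(u)=\theta k(|u|)$, which has mass $\mu\theta<1$. The function $g=\sum_{n\ge1}f^{*n}/n$ is even, bounded, continuous at zero, and has mass $-\ln(1-\mu\theta)$. Let $g_+$ and $g_-$ be its restrictions to the positive and negative half-lines.

In the convolution algebra of finite measures, with unit $\mathbf e$,
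$$\mathbf e-f=\exp(-g_+)*\exp(-g_-).\tag{15}$$
Define $\kappa$ by $\mathbf e-\kappa=\exp(-g_+)$. It is an integrable function on $(0,\infty)$, with integral $1-\sqrt{1-\mu\theta}$. The second factor in (15) is the reflection of the first. Restricting (15) to $(0,\infty)$ thus gives (5) almost everywhere.

We also have $\mathbf e-\kappa=(\mathbf e-f)*\exp(g_-)$. Restricting this to $(0,\infty)$ gives
$$\kappa(u)=\theta\int_{[0,\infty)}k(u+v)\,U(dv),\qquad U=\exp(g_+).$$
The measure $U$ is positive and has mass $(1-\mu\theta)^{-1/2}$. It increases with $\theta$ and is continuous in $\theta$ in total variation.

Use this formula to define $\kappa(u)$ for every $u\ge0$. It gives the stated sign, monotonicity, support, dependence on $\theta$, and bound on $\kappa_0$. Both sides of (5) are right-continuous, so (5) holds everywhere.

Finally, $\kappa=g_+-g_+^{*2}/2!+\cdots$. Since $g$ is bounded, the terms after the first sum to $O(u)$ as $u\downarrow0$. Hence $\kappa_0=g(0)$. ∎

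## Appendix D: Proof of Theorem 4

Let $k=k_1$ for part 1 and $k=k_2$ for part 2, and fix $\rho<\rho(k)$. We first find a bad pattern of outages for one node, and then realize it in a network.

### Step 1: One node

Let $\xi_1<\xi_2<\cdots$ be a unit-rate Poisson process with gaps $E_1,E_2,\dots$. Consider the Hilbert space of sequences $h=(h_j)$ in which $h_j$ is a function of $E_1,\dots,E_j$, with $\|h\|^2=\mathbb E\sum_jh_j^2$.

For a bounded function $a$ vanishing on $[2,\infty)$, define
$$(\mathcal K_ah)_j=\sum_{i<j}h_i\,a(\xi_j-\xi_i).$$
Split this sum according to $d=j-i$. Independence of the increments gives
$$\|\mathcal K_a\|\le\|a\|_\infty\sum_{d\ge1}\Pr(\xi_d\le2)^{1/2}<\infty.$$
In particular, the quadratic form
$$Q(h)=\mathbb E\sum_{i,j}h_ih_j\,k(|\xi_i-\xi_j|)=\|h\|^2+2\langle h,\mathcal K_kh\rangle$$
is continuous.

*Claim: some $h\ge0$ satisfies $Q(h)>\rho\|h\|^2$.*

Write $\mathcal K_\theta$ for the operator of the function $\kappa$ in Lemma 6. For $h\ge0$, expand $\|\mathcal K_\theta h\|^2$. In the term $h_ih_j$, average over the Poisson points after $\max(\xi_i,\xi_j)$. By (5),
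$$\|\mathcal K_\theta h\|^2=\mathbb E\sum_{i,j}h_ih_j(\kappa-\theta k)(|\xi_i-\xi_j|)=\kappa_0\|h\|^2+2\langle h,\mathcal K_\theta h\rangle-\theta Q(h).$$
Equivalently,
$$\|h-\mathcal K_\theta h\|^2=(1+\kappa_0)\|h\|^2-\theta Q(h).\tag{16}$$

Suppose the claim is false. Choose $\theta_0>0$ with $\|\mathcal K_{\theta_0}\|<1$, and put $\gamma=\sqrt{\theta_0(\rho(k)-\rho)}$. By (6) and (16),
$$\|h-\mathcal K_\theta h\|\ge\gamma\|h\|\qquad(h\ge0,\ \theta_0\le\theta<1/\mu).$$

Call such a $\theta$ *regular* if $I-\mathcal K_\theta$ has a bounded inverse $\mathcal R_\theta$ that preserves nonnegativity. For regular $\theta$ and any $f$,
$$\|\mathcal R_\theta f\|\le\big\|\mathcal R_\theta|f|\big\|\le\|f\|/\gamma .$$
The value $\theta_0$ is regular. If $\theta$ is regular, $\theta'>\theta$ and $\|\mathcal K_{\theta'}-\mathcal K_\theta\|<\gamma$, then
$$\mathcal R_{\theta'}=\sum_{n\ge0}\big(\mathcal R_\theta(\mathcal K_{\theta'}-\mathcal K_\theta)\big)^n\mathcal R_\theta$$
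shows that $\theta'$ is regular. By uniform continuity on compact intervals, every $\theta\in[\theta_0,1/\mu)$ is regular, with $\|\mathcal R_\theta\|\le1/\gamma$.

Now take $f_j=\mathbf 1\{\xi_j\le L\}$, so that $\|f\|^2=L$. The expected sum over increasing tuples of Poisson points equals the corresponding Lebesgue integral. Therefore
$$\langle f,\mathcal K_\theta^nf\rangle\ge(L-2n)\Big(\int\kappa\Big)^n .$$
Also $\mathcal R_\theta f\ge\sum_{n\le n_0}\mathcal K_\theta^nf$ for every $n_0$. Letting $L\to\infty$ and then $n_0\to\infty$ gives
$$\|\mathcal R_\theta\|\ge\Big(1-\int\kappa\Big)^{-1}=(1-\mu\theta)^{-1/2}.$$
This is unbounded as $\theta\uparrow1/\mu$, a contradiction. The claim follows.

By density and continuity, we may assume that only $h_1,\dots,h_J$ are nonzero, and that they are bounded continuous functions.

### Step 2: The network

Each of $N$ unit-weight nodes has its own AP. We use parameters $\eta\in(0,1)$ and integers $Z,n,m$. A round has $n$ slots. An epoch has
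$$R=\Big\lceil Z\big(1+J\max_j\|h_j\|_\infty\big)\Big\rceil$$
ordinary rounds, followed by one round in which every set has rate $1/n$. Epochs are independent.

In an ordinary round, draw a group of nodes for every word in $\{1,\dots,m\}^n$. Each node joins each group independently with probability $\eta$. Also draw a uniformly random winning word.

Nodes begin the epoch awake. An awake node *wins* a round if it belongs to the winning word's group. Let $\Gamma_j$ be the number of awake rounds it uses for its $j$th win. These variables are independent and geometric with parameter $\eta$. After its $j$th win, for $j\le J$, the node sleeps for $\lfloor ZH_j\rfloor$ rounds, where
$$H_j=h_j(\eta\Gamma_1,\dots,\eta\Gamma_j).$$
For fixed $\eta$, all $J$ sleeps finish within the ordinary rounds with probability tending to 1 as $Z\to\infty$.

In slot $\ell$ of a round, a word is *alive* if its first $\ell-1$ letters agree with those of the winning word. A set has rate $1/n$ for each member if it consists of awake nodes from the group of one alive word. All other sets have rate zero.

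**Offline cost.** The offline schedule activates the winners throughout each ordinary round, and all nodes in the final round of the epoch. Each activated node delivers a fresh update at the end of the round.

A node's gaps between deliveries consist of geometric waiting times, $J$ of which are lengthened by a sleep. Its expected cost per epoch is therefore at most
$$\tfrac12(nZ)^2\Big(\mathbb E\sum_jH_j^2+o(1)\Big).\tag{17}$$
Here $o(1)$ refers to $Z\to\infty$ with $\eta$ fixed, uniformly in $n$, $m$ and $N$.

**Online service.** In each slot, the nodes served by a causal policy lie in the group of some alive word. Record one such word. The next letter of the winning word is independent of everything observed so far, so the recorded word stays alive in the next slot with probability $1/m$. Thus the $n$ words recorded in a round are distinct, except with probability at most $n/m$.

Fix $n$ distinct words. By Hoeffding's inequality, a node belongs to more than $(\eta+\eta^2)n$ of their groups with probability at most $e^{-2\eta^4n}$. The number of choices of words does not depend on $N$. By the law of large numbers, the expected maximum over all choices of the fraction of such nodes is at most $e^{-2\eta^4n}+o(1)$ as $N\to\infty$.

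Given $\eta$, $Z$ and $\delta$, choose $n\ge1/\delta$ large, then $m$, and then $N$. A union bound over the $R$ rounds shows that, with probability arbitrarily close to 1, a uniformly random node receives service at most $\eta+\eta^2$ in every ordinary round of the epoch. This holds uniformly over causal policies.

**Online cost.** Let $Y(t)$ be this node's total unnormalized service before time $t$. By (1), every policy satisfies
$$A(t)\ge\sum_{s=1}^tk_1\big(Y(t)-Y(s)\big).$$
By Lemma 5, the age under a streaming policy, averaged over its offset, is at least $\sum_{s=1}^tk_2(Y(t)-Y(s)+2\delta)$.

Keep only the pairs $s\le t$ that lie in sleeps of the same epoch. There is no service during a sleep. On the event above, the service between sleeps $i<j$ is at most
$$y_{ij}=y_{ji}=(1+\eta)\,\eta\,(\Gamma_{i+1}+\dots+\Gamma_j).$$
Put $y_{ii}=0$. Since the $H_j$ are bounded, the exceptional events have negligible effect. The expected cost per node and epoch is at least
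$$\tfrac12(nZ)^2\Big(\mathbb E\sum_{i,j}H_iH_j\,k(y_{ij}+2\delta)-\epsilon_0\Big),\tag{18}$$
where $\epsilon_0$ can be made arbitrarily small by choosing $Z,n,m,N$ in this order.

As $\eta\to0$, the vector $(\eta\Gamma_j)_{j\le J}$ converges in distribution to $(E_j)_{j\le J}$. The integrands in (17) and (18) are bounded and almost everywhere continuous. So, as $\eta,\delta\to0$, the two expectations tend to $\|h\|^2$ and $Q(h)$.

Since $Q(h)>\rho\|h\|^2$, the ratio of (18) to (17) exceeds $\rho$ for all sufficiently small $\delta$, with suitable choices of the other parameters. Summing over nodes and any number of epochs proves both parts for small $\delta$. Part 1 follows for every $\delta$, because the same traces remain admissible when $\delta$ increases. ∎
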